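# ON THE STRENGTH OF HIGHER-LEVEL RLT RELAXATIONS OF THE MILLER-TUCKER-ZEMLIN FORMULATION FOR THE ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

Sherali and Driscoll (2002) applied part of the first level of the Reformulation-Linearization Technique (RLT) to a nonlinear version of the Miller-Tucker-Zemlin (MTZ) model, and left the higher levels for later study. We determine how strong these levels are. Level $d$ consists of the RLT products that have degree at most $d$ in the arc variables and are linear in the rank variables. On $n$ cities, the least level that implies the subtour elimination constraint for a set of $s$ nonbase cities is $(1/2+o(1))s$, provided that $\log n=o(s)$ and $s=o(n)$. If $d\to\infty$ and $d=o(n)$, the smallest cut value permitted at level $d$ is $(8+o(1))d/n$. This remains true after adding every inequality on the ranks that is valid conditionally on at most $d$ arcs. Under the triangle inequality, the worst-case integrality gap is $\Theta(n/d)$ for $1\le d\le n$. Semidefinite constraints of the same degree, still linear in the ranks, reduce it to $\Theta(n/d^2)$ for $1\le d\le\sqrt n$.

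---

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour through the cities $N=\{1,\dots,n\}$, where the arc $(i,j)$ costs $c_{ij}\ge0$. We assume that $n\ge5$. The model of Miller et al. (1960) has a binary variable $x_{ij}$ for each arc, and a continuous variable $u_j$ for the rank of city $j$ counted from the base city 1. Put $u_1\equiv0$, $\bar u_1\equiv n$, and $\bar u_j\equiv u_j$ for $j\ge2$. The nonlinear version of this model due to Sherali and Driscoll (2002) then reads as follows.

**ATSP-MTZ2:** Minimize $\sum_{i\ne j}c_{ij}x_{ij}$ over binary $x$, subject to

$$\sum_{j\ne i}x_{ij}=1,\qquad \sum_{j\ne i}x_{ji}=1\qquad\forall i, \tag{1}$$

$$x_{ij}(\bar u_j-u_i-1)=0\qquad\forall i\ne j, \tag{2}$$

$$1\le u_j\le n-1\qquad\forall j\ge2. \tag{3}$$

From a selection of RLT products, they derived a formulation ATSP-SD that dominates the lifted MTZ model of Desrochers and Laporte (1991). They also showed that ATSP-SD implies the two-city cases of the Dantzig-Fulkerson-Johnson (DFJ) (1954) constraints

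$$\sum_{i\in S,\,j\notin S}x_{ij}\ge1\qquad\forall\ \emptyset\ne S\subsetneq N, \tag{4}$$

and proposed higher-order products as a means of further tightening. This raises the question studied here: *how much of (4) does each further level of RLT recover?*

Earlier comparisons concern formulations, or families of them, rather than the levels of this hierarchy. Padberg and Sung (1991) showed that the single-commodity flow model yields (4) with right-hand side $|S|/(n-1)$ for $1\notin S$. The $O(n^3)$ multicommodity model of Wong (1980) yields (4) in full. Öncan et al. (2009) survey such relationships, and Bektaş and Gouveia (2014) and Angulo and Morán (2024) generalize the MTZ inequalities. Cheung (2005), Watson (2011), and Cheriyan et al. (2016) analyze lift-and-project hierarchies, but start from relaxations that already contain (4). We know of no previous determination of the strength of the higher levels for ATSP-MTZ2.

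Let $\kappa_d(s)$ be the minimum, at level $d$, of the left-hand side of (4) for a set $S\subseteq\{2,\dots,n\}$ of size $s$. Our main results are explicit lower and upper bounds on this quantity. For $d\to\infty$, $d=o(n)$, and $s/d\to\sigma\in(2,\infty)$, they combine to give

$$\kappa_d(s)=(1+o(1))\,\frac{s^2}{n(s-2d)}.$$

The pole at $s=2d$ marks a threshold: for $\log n=o(s)$ and $s=o(n)$, constraint (4) first becomes implied near level $s/2$. The minimum at $s=4d$ determines the order of the integrality gap. In particular, a bounded gap under the triangle inequality requires a level that is linear in $n$.

The threshold is earlier than one might expect. The first level says that the $s$ binary variables indicating an exit from $S$ sum to at least a positive fraction. For such a knapsack constraint alone, RLT can need all $s$ levels (Laurent 2003). The equations (2) halve this requirement.

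Section 1 defines the hierarchy, §2 derives the lower bounds on $\kappa_d(s)$, and §3 constructs solutions that give the upper bounds. The consequences for required levels and integrality gaps are drawn in §4. Section 5 treats two enhancements of RLT, and §6 lists open questions.

## 1. THE RLT HIERARCHY FOR ATSP-MTZ2

For a set $F$ of arcs, write $x_F=\prod_{(i,j)\in F}x_{ij}$. We call $x_{ij}$ and $1-x_{ij}$ *bound factors*, and we call $u_j-1$ and $n-1-u_j$, $j\ge2$, *rank factors*. Following Sherali and Adams (1994) and Sherali et al. (1998), we construct the relaxation RLT($d$), $d\ge1$, in two phases.

**Reformulation Phase.**

(R1) Multiply each equation (1) by $x_F$ and by $u_jx_F$, for all $|F|\le d-1$ and $j\ge2$.

(R2) Multiply each equation (2) by $x_F$, for all $|F|\le d-1$.

(R3) Require every product of one rank factor with at most $d$ bound factors to be nonnegative.

**Linearization Phase.** Apply $x_{ij}^2=x_{ij}$, and introduce one variable for each remaining monomial.

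Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $x$ and at most one in $u$. We regard a feasible solution as a linear functional $L$ on $\mathcal P_d$ with $L[1]=1$. The levels are nested, and $\kappa_d(s)\le1$ because a tour can visit $S$ consecutively. Thus, level $d$ implies (4) for $S$ exactly when $\kappa_d(s)=1$.

The two rank factors of a city sum to $n-2$. Hence, $L[x_F]\ge0$, and $L[x_F]=0$ forces $L[u_jx_F]=0$. Both values vanish when two arcs of $F$ share a tail or a head. To see this, delete one of the two arcs from $F$ and multiply the relevant equation (1) by the remaining monomial.

Given $S\subseteq\{2,\dots,n\}$, define for $i\in S$ the exit and entry indicators

$$e_i=\sum_{j\notin S}x_{ij},\qquad e_i'=\sum_{j\notin S}x_{ji},\qquad\text{and let}\quad K=\sum_{i\in S}e_i .$$

Under $L$, and within $\mathcal P_d$, we may use $e_i^2=e_i$, $1-e_i=\sum_{j\in S\setminus\{i\}}x_{ij}$, and $K=\sum_{i\in S}e_i'$. In particular, (R3) holds with $e_i$ and $1-e_i$ as bound factors. The same applies to the $e_i'$.

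**Proposition 1.** *(a) If $s\le d$, then $\kappa_d(s)=1$. (b) For $d\ge2$, RLT($d$) implies the product of any constraint of ATSP-SD with at most $d-2$ bound factors.*

**Proof.** Suppose that $|F|\le d$ and that $F$ contains a circuit of length less than $n$. Summing (R2) around the circuit gives $L[x_F]=0$.

For (a), every monomial in $\prod_{i\in S}\sum_{j\in S\setminus\{i\}}x_{ij}$ contains such a circuit. The function $K-1+\prod_{i\in S}(1-e_i)$ is nonnegative for binary $e$, and so is a nonnegative combination of products of $s$ factors $e_i$, $1-e_i$. Hence, $L[K]\ge1$.

For (b), recall that ATSP-SD linearizes certain first-level constraints (R1)–(R3), the products of rank factors with $1-x_{ij}-x_{ji}$, and the products of $u_j-2$ and $n-2-u_j$ with $1-x_{1j}-x_{j1}$. Since two-city circuits vanish, $1-x_{ij}-x_{ji}$ may be replaced by $(1-x_{ij})(1-x_{ji})$. By (R1) and (R2), the last two products then become

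$$\sum_{i\ne1,j}(u_i-1)x_{ij}(1-x_{j1})\qquad\text{and}\qquad\sum_{i\ne1,j}(n-1-u_i)x_{ji}(1-x_{1j}).$$

All the required inequalities now follow from (R3). $\square$

Consequently, a lower bound on the gap of RLT($d$) also applies to level $d-2$ of the ordinary Sherali-Adams hierarchy for ATSP-SD.

## 2. CUT INEQUALITIES IMPLIED AT LEVEL $d$

Both of our bounds on $\kappa_d(s)$ involve the following quantity, defined for $1\le d\le s$:

$$I(s,d)=\int_0^1(1+t)^{d-1}(1-t)^{s-d}\,dt=\frac{\sum_{j=0}^{d-1}\binom sj}{s\binom{s-1}{d-1}}. \tag{5}$$

The second expression results from expanding $(1+t)^{d-1}$ and evaluating the beta integrals.

Summing (2) over the arcs inside $S$, and using (1), we obtain

$$s=\sum_{i\in S}\Big(u_i+1-\frac{n+1}2\Big)e_i+\sum_{i\in S}\Big(\frac{n+1}2-u_i\Big)e_i'. \tag{6}$$

This identity holds under $L$ after multiplication by any polynomial in $x$ of degree at most $d-1$. If $y$ is any of the coefficients in parentheses, then each of $(n-1)/2\pm y$ is a rank factor plus 0 or 1.

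**Proposition 2.** *Let $1\le d<s\le n-1$.*

*(a) We have*
$$\kappa_d(s)\ge\max\left\{\frac{s}{n-1},\ \frac{s^2I(s,d)}{n-1+s^2I(s,d)}\right\}.$$

*(b) If $d\ge\lfloor s/2\rfloor+2$ and $\binom{s}{\lfloor s/2\rfloor}\ge n\binom{s-1}{d-1}$, then $\kappa_d(s)=1$.*

**Proof.** Let $L$ be feasible, and put $\kappa=L[K]$ and $C=\binom{s-1}{d-1}$. For $0\le a\le d$, define

$$H_a=L\left[\binom Ka\binom{s-K}{d-a}\right],\qquad G_a=L\left[\binom{K-1}{a-1}\binom{s-K}{d-a}\right],$$

where the binomial coefficients are read as polynomials in $K$, and $G_0=0$.

For binary $e$, the polynomial defining $H_a$ counts the choices of $a$ exits and $d-a$ nonexits. It is therefore a sum of products of $d$ factors $e_i$, $1-e_i$, and $H_a\ge0$. Likewise, $e_i\binom{K-1}{a-1}\binom{s-K}{d-a}$ is the sum of those products in which $i$ is a chosen exit. The sum of its $L$-values over $i\in S$ is $aH_a$. The same holds for entries. Multiplying (6) by the polynomial defining $G_a$ and applying (R3), we get

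$$s|G_a|\le(n-1)\,aH_a\qquad(1\le a\le d). \tag{7}$$

At level one, (7) reads $s\le(n-1)\kappa$, which gives the first bound in (a) at every level. Vandermonde's identity yields

$$\sum_aH_a=\binom sd,\qquad\sum_aG_a=C,\qquad\sum_aaH_a=\kappa C. \tag{8}$$

Let $w_a=\binom s{d-a}$ and $f_a=\binom{K-1}a\binom{s-K}{d-a}$. Put $\varepsilon_a=L[f_a]/w_a$, so that $H_a-G_a=w_a\varepsilon_a$. For $1\le a\le d$, we have the polynomial identity

$$(d-a+1)f_{a-1}+(s-d+a)f_a=(s-d)\binom Ka\binom{s-K}{d-a},$$

as is seen on dividing by $\binom{K-1}{a-1}\binom{s-K}{d-a}$. Because $(d-a+1)w_{a-1}=(s-d+a)w_a$, it follows that

$$\varepsilon_{a-1}+\varepsilon_a=\eta_a,\qquad\text{where }\ \eta_a=\frac{s-d}{s-d+a}\cdot\frac{H_a}{w_a}\ge0. \tag{9}$$

To prove (a), let $W_b=\sum_{a=b}^dw_a$ and $B=W_1/C=sI(s,d)$. By (9), $(-1)^a\varepsilon_a=\varepsilon_0+\sum_{b=1}^a(-1)^b\eta_b$. Therefore,

$$\sum_{a=1}^d(-1)^{a-1}G_a=W_1\varepsilon_0+\sum_{b=1}^d(-1)^b(W_b\eta_b-H_b). \tag{10}$$

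From (8), $\varepsilon_0=H_0/\binom sd\ge1-\kappa d/s$. The ratios $w_{a+1}/w_a$ decrease with $a$, so $W_b/w_b\le W_1/w_1=B(s-d+1)/s$. Thus,

$$0\le W_b\eta_b\le\beta H_b,\qquad\text{where }\ \beta=\frac{B(s-d)}s\ge\frac{s-d}{s-d+1}\ge\frac12 .$$

The $b$th summand on the right of (10) is at least $-\beta H_b$ for odd $b$, and at least $-H_b$ for even $b$. In both cases it is at least $-\beta bH_b$. Using (7) and (8), we deduce that

$$\frac{n-1}s\,\kappa C\ \ge\ BC\Big(1-\frac{\kappa d}s\Big)-\beta\kappa C\ =\ BC(1-\kappa).$$

This rearranges to the second bound in (a).

To prove (b), let $m=d-\lfloor s/2\rfloor\ge2$, so that $w_1\le\dots\le w_m\ge\dots\ge w_d$. The alternating sums

$$y_a=w_{a-1}-w_{a-2}+\dots\pm w_1\quad(2\le a\le m),\qquad y_a=w_a-w_{a+1}+\dots\pm w_d\quad(m<a\le d)$$

are then nonnegative. Also, $\sum_{a=1}^d(-1)^{a-1}w_a=C$. Comparing coefficients of $\varepsilon_a$ by means of (9) shows that

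$$\sum_{a=1}^dw_a\varepsilon_a=\sum_{a=2}^dy_a\eta_a+(-1)^{m-1}C\varepsilon_m\ \ge\ -C|\varepsilon_m|.$$

By (7), $w_m|\varepsilon_m|\le H_m+|G_m|\le nH_m$. Since $w_m\ge nC$ by hypothesis, (8) gives

$$C(\kappa-1)=\sum_{a=1}^d(a-1)H_a+\sum_{a=1}^dw_a\varepsilon_a\ \ge\ \Big(m-1-\frac{nC}{w_m}\Big)H_m\ \ge\ 0.\qquad\square$$

## 3. FEASIBLE SOLUTIONS HAVING SMALL CUTS

We average over tours that leave $S$ exactly $k$ times, and extrapolate the averages to $k=0$. Extrapolation from genuine solutions is the method of Grigoriev (2001) and Potechin (2019). It preserves equations, but here it violates (R3). We compute the violation and repair it by adding a small weight of genuine tours.

Throughout this section, assume that $1\le d\le s-2$ and $n\ge2s+2$, and put

$$h=\lfloor(n-2s)/2\rfloor,\qquad M=\max\{s,2d\}.$$

Call the cities of $S$, together with $s-1$ other nonbase cities, *inner*. Call the remaining $n-2s$ nonbase cities *outer*, and fix an order for them. We use only tours that visit the first $h$ outer cities in this order, then all the inner cities, and then the remaining outer cities in order. On these tours, each rank factor of an inner city is at least $h$.

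Contract the fixed path through the base and the outer cities to a node $o$. The *reduced graph* has node set $S\cup T$, where $o\in T$ and $|T|=s$. On our tours, each original arc variable is constant or equals an arc variable of the reduced graph.

For $1\le k\le s$, let $E_k$ denote the average over those of our tours that have $K=k$. For a set $F$ of reduced arcs, let $a,b,p,q$ count its arcs from $S$ to $T$, from $T$ to $S$, within $S$, and within $T$, respectively. Write $(y)_r=y(y-1)\cdots(y-r+1)$.

**Proposition 3.** *For each $f\in\mathcal P_d$, the values $E_k[f]$, $1\le k\le s$, are given by a polynomial in $k$ of degree at most $d$. Denote its value at zero by $E_0[f]$.*

*(a) On polynomials in $x$ alone, $E_0$ is the average over all pairs formed by a Hamiltonian circuit of $S$ and a Hamiltonian circuit of $T$.*

*Further, let $F$ consist of at most $d$ reduced arcs forming disjoint paths, and let $j$ be an inner city.*

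*(b) If $a=b=0$, then $E_0[u_jx_F]=E_0[x_F]\,E_1[u_j\mid x_F=1]$.*

*(c) If $a,b\ge1$, then $E_0[u_jx_F]=0$.*

*(d) If $a\ge1$ and $b=0$, then for some $\gamma>0$ independent of $k$,*

$$E_k[x_F]=\gamma\,(s-p-a)(s-q-a)\,(k)_a(s-k)_p(s-k)_q, \tag{11}$$

$$|E_0[u_jx_F]|\le\frac M2\,\gamma\,(s-p)(s-q)\,(a-1)!\,(s)_p(s)_q. \tag{12}$$

*If $a=0$ and $b\ge1$, the same holds with $b$ in place of $a$.*

**Proof.** Monomials whose arcs do not form disjoint paths vanish on all the tours and on all the pairs of circuits, since $d<s$. Outer ranks are constant. It therefore suffices to study $x_F$ and $u_jx_F$ for $F$ and $j$ as stated. Counting isolated nodes as paths, $F$ partitions the reduced graph into paths.

*Counting tours.* Form a directed multigraph $D$ on four vertices $S^-,T^-,S^+,T^+$. A path that starts on side $X$ and ends on side $Y$ has *type* $XY$, and contributes an edge from $X^-$ to $Y^+$. To represent the arcs still to be chosen, add $\Lambda_{YX}$ *link* edges from $Y^+$ to $X^-$, where

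$$\Lambda_{SS}=s-k-p,\quad\Lambda_{ST}=k-a,\quad\Lambda_{TS}=k-b,\quad\Lambda_{TT}=s-k-q.$$

Assume for now that these numbers are nonnegative. Then $D$ is balanced, with degrees $s-p-b$, $s-q-a$, $s-p-a$, and $s-q-b$. These degrees are positive and independent of $k$. Each tour containing $F$ and having $K=k$ corresponds to $\prod\Lambda_{YX}!$ Euler circuits of $D$.

By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn 1951), $D$ has $\tau\prod_v(\deg v-1)!$ Euler circuits. Here, $\tau$ is the number of spanning arborescences with a given root, which equals the corresponding principal minor of the Laplacian. Let $\nu$ be the number of paths of type $SS$, and let

$$\Delta(k)=\det\Lambda=(s-p)(s-q)-ab-k(2s-|F|).$$

Taking $T^+$ as the root, we find that

$$\tau(k)=\det\begin{pmatrix}s-p-b&0&-\nu\\0&s-q-a&\nu-(s-p-a)\\-\Lambda_{SS}&-\Lambda_{ST}&s-p-a\end{pmatrix}=(s-p-a)(s-p-b)(s-k-q)-\nu\Delta(k). \tag{13}$$

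If $ab=0$, then $\nu=s-p-a-b$, and (13) simplifies to

$$\tau(k)=k\,(s-p-a-b)(s-q-a-b). \tag{14}$$

Dividing the number of tours containing $F$ by the corresponding number for $F=\emptyset$ gives

$$E_k[x_F]=\gamma\,\tau(k)\,\frac{\phi(k)}k, \tag{15}$$

where

$$\phi(k)=(k)_a(k)_b(s-k)_p(s-k)_q,\qquad\gamma=\frac{\prod_v(\deg v-1)!}{s^2\,((s-1)!)^4}.$$

If some $\Lambda_{YX}$ is negative, then no tour qualifies and $\phi(k)=0$. Hence, (15), and likewise (16) below, hold for all $1\le k\le s$.

*Computing ranks.* Let $A,B,C$ be three distinct path edges of $D$. Obtain $D'$ by giving $A,B,C$ the heads of $B,C,A$, respectively, and obtain $D''$ by repeating this operation. Let $N^+$ and $N^-$ count the Euler circuits having the cyclic orders $(A,B,C)$ and $(A,C,B)$.

Write a circuit of the first kind as $A\,P\,B\,Q\,C\,R$, where $P,Q,R$ are trails. The classical transposition $A\,P\,B\,Q\,C\,R\mapsto A\,Q\,C\,P\,B\,R$ shows that

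$$N^+(D)=N^-(D'),\qquad N^+(D')=N^-(D''),\qquad N^+(D'')=N^-(D).$$

Thus, $N^+(D)-N^-(D)$ is the number of Euler circuits of $D'$ minus that of $D''$.

These two graphs have the same degrees and links as $D$, so only $\nu$ changes in (13). Let $\alpha_A$ and $\beta_A$ indicate that $A$ starts in $S$ and ends in $S$, respectively. Then $\tau(D')-\tau(D'')=-\omega(A,B,C)\Delta(k)$, where

$$\omega(A,B,C)=\nu(D')-\nu(D'')=\det\begin{pmatrix}\alpha_A&\beta_A&1\\\alpha_B&\beta_B&1\\\alpha_C&\beta_C&1\end{pmatrix}.$$

This determinant is $0$ if two of the three types coincide, and is $\pm1$ otherwise.

Now let $O$ and $J$ be the paths containing $o$ and $j$. If $J=O$, then $F$ determines $u_j$. Otherwise, $u_j$ is a constant plus the number of nodes on the paths $A$ that occur in the cyclic order $(O,A,J)$. The indicator of this order is $1/2$ plus half the difference between the indicators of the two orders. Consequently,

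$$E_k[u_jx_F]=\xi\,E_k[x_F]-\frac\gamma2\,\Delta(k)\,\frac{\phi(k)}k\,\Omega,\qquad\Omega=\sum_{A\ne O,J}|A|\,\omega(O,A,J). \tag{16}$$

Here, $\xi$ is independent of $k$, $|A|$ is the number of nodes on $A$, and $\Omega=0$ if $J=O$.

*Extrapolating.* If $a=b=0$, only two types occur, so $\Omega=0$. Moreover, $\tau(k)/k$ is constant by (14). This proves the degree bound in this case, as well as (b). Substitution in (15) gives $E_0[x_F]=1/((s-1)_p(s-1)_q)$, as required by (a).

If $a+b\ge1$, then $\phi(k)/k$ is a polynomial of degree $|F|-1$, while $\tau$ and $\Delta$ have degree at most one. The degree bound follows again. When $a,b\ge1$, the polynomial $\phi(k)/k$ vanishes at zero, which gives (c). When $ab=0$, we have $\tau(0)=0$. In both cases $E_0[x_F]=0$, and (a) is established.

Finally, suppose that $a\ge1$ and $b=0$. Equation (11) follows from (14) and (15). Only the types $SS$, $TT$, and $ST$ occur, and their paths contain at most $s$, $s$, and $2d$ nodes in total, respectively. At most one type contributes to $\Omega$, so $|\Omega|\le M$. Setting $k=0$ in (16) yields (12). The case $a=0$, $b\ge1$ is identical. $\square$

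**Proposition 4.** *If $1\le d\le s-2$ and $n\ge2s+2$, then*

$$\kappa_d(s)\le\frac{s\,\max\{s,2d\}\,I(s-2,d)}{n-2s-1}. \tag{17}$$

*If, in addition, $s>2d$, then*

$$\kappa_d(s)\le\frac{s^2}{(n-2s-1)(s-2d)}. \tag{18}$$

**Proof.** For weights $\mu_k\ge0$, consider

$$L=\frac{E_0+\sum_{k=1}^s\mu_kE_k}{1+\sum_{k=1}^s\mu_k}. \tag{19}$$

By interpolation, $E_0$ is an affine combination of $E_1,\dots,E_s$. Hence, $L$ is an affine combination of evaluations at tours, and it satisfies (R1) and (R2). By Proposition 3(a), $L[x_F]\ge0$ and $L[K]\le\sum_kk\mu_k$.

Because $1-x_{ij}$ may be replaced by $\sum_{l\ne i,j}x_{il}$, condition (R3) reduces to $L[zx_F]\ge0$ for all rank factors $z$ and all $|F|\le d$. For an outer city, $z$ is a nonnegative constant. For an inner city, $E_0[zx_F]\ge0$ in cases (b) and (c) of Proposition 3. In case (d), we have $E_0[x_F]=0$, and $z\ge h$ on every tour used. It therefore suffices to ensure in that case that

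$$h\sum_k\mu_kE_k[x_F]\ge|E_0[u_jx_F]|. \tag{20}$$

Choose $\lambda=M/(2h)$ and

$$\mu_k=\lambda\binom sk\int_0^1t^{k-1}(1-t)^{s-d-2}(1+t)^{d-s}\,dt.$$

By symmetry, take $a\ge1$ and $b=0$. Put

$$\psi_r(k)=\frac{(s-k)_r}{(s)_r}=\prod_{i=0}^{r-1}\max\Big\{0,\,1-\frac k{s-i}\Big\}.$$

The factors lie in $[0,1]$ and do not increase with $i$, so $\psi_p\psi_q\ge\psi_{p+q}\ge\psi_{d-a}$. Also,

$$\sum_k\binom skt^k(k)_a(s-k)_{d-a}=(s)_d\,t^a(1+t)^{s-d}.$$

It follows that

$$\begin{aligned}\sum_k\mu_k(k)_a\psi_p(k)\psi_q(k)&\ge\lambda\,\frac{(s)_d}{(s)_{d-a}}\int_0^1t^{a-1}(1-t)^{s-d-2}\,dt\\&=\lambda\,(a-1)!\,\frac{(s-d+a)(s-d+a-1)}{(s-d)(s-d-1)}\\&\ge\lambda\,(a-1)!\,\frac{(s-p)(s-q)}{(s-p-a)(s-q-a)}.\end{aligned}$$

The last step uses $s-p-a\ge s-d$ and $s-q-a\ge s-d$. In view of (11) and (12), this proves (20).

Finally, $\sum_kk\mu_k=\lambda sI(s-2,d)$ and $2h\ge n-2s-1$, which give (17). For $s>2d$,

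$$I(s-2,d)=\int_0^1(1-t^2)^{d-1}(1-t)^{s-2d-1}\,dt\le\frac1{s-2d},$$

and (18) follows. $\square$

## 4. REQUIRED LEVELS AND INTEGRALITY GAPS

Let $d(n,s)$ be the least level that implies (4) for a set of $s$ nonbase cities. Let $\operatorname{ent}(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$.

**Proposition 5.** *(a) For $n\ge2s+2$,*

$$\frac s2-\frac{s^2}{2(n-2s-1)}\ \le\ d(n,s)\ \le\ \Big\lceil\frac s2+\sqrt{s\ln n}\,\Big\rceil .$$

*(b) Suppose that $s\to\infty$, $s/n\to0$, and $(\log_2n)/s\to\rho\in[0,\infty]$. Then $d(n,s)/s\to\theta$, where $\theta\in[1/2,1]$ solves $1-\operatorname{ent}(\theta)=\min\{\rho,1\}$.*

**Proof.** For the lower bound in (a), let $d=d(n,s)$. Either $2d\ge s$, or (18) applies and its right-hand side is at least 1.

Next, let $d$ be the stated upper bound. If $d\ge s$, use Proposition 1(a). Otherwise, $d\ge\lfloor s/2\rfloor+2$, and Hoeffding's inequality gives

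$$\binom{s-1}{d-1}\le\binom sd\le2^se^{-2(d-s/2)^2/s}\le\frac{2^s}{n^2}\le\frac1n\binom s{\lfloor s/2\rfloor}.$$

Hence, Proposition 2(b) applies.

For (b), all limit points of $d(n,s)/s$ lie in $[1/2,1]$, by (a) and Proposition 1(a). Fix $\theta'\in(1/2,1)$, and put $d=\lfloor\theta's\rfloor$. Both $\binom{s-1}{d-1}$ and $\binom{s-3}{d-1}$ equal $2^{s\operatorname{ent}(\theta')+o(s)}$. If $\theta'>\theta$, the hypotheses of Proposition 2(b) eventually hold. If $\theta'<\theta$, then (5) and (17) give $\kappa_d(s)\le2^{s(1-\operatorname{ent}(\theta'))+o(s)}/n\to0$. $\square$

Now put $\kappa_d=\min_s\kappa_d(s)$. By (1), a set and its complement have the same cut value, so $\kappa_d$ is the smallest value of any cut at level $d$. Let $\Gamma_d$ be the supremum of the ratio of the optimal tour cost to the value of RLT($d$), over positive costs satisfying the triangle inequality. Define $\Gamma_d^{\rm sym}$ likewise for costs that are also symmetric.

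We use two known bounds. Let $y\ge0$ have equal inflow and outflow at each city and satisfy (4). Under the triangle inequality, some tour costs at most $22\sum c_{ij}y_{ij}$ (Traub and Vygen 2022). If the costs are also symmetric, 22 can be replaced by $3/2$ (Wolsey 1980; see Goemans and Bertsimas 1993 for the omission of the degree equations).

**Proposition 6.** *(a) For $1\le d\le n$, we have $\kappa_d\ge d/n$. If $n\ge8d+2$, then $\kappa_d\le8d/(n-8d-1)$.*

*(b) If $d\to\infty$ and $d/n\to0$, then $\kappa_d=(8+o(1))\,d/n$.*

*(c) We have $1/\kappa_d\le\Gamma_d^{\rm sym}\le\Gamma_d\le22/\kappa_d$ and $\Gamma_d^{\rm sym}\le3/(2\kappa_d)$. In particular, both gaps are $\Theta(n/d)$, uniformly for $1\le d\le n$.*

**Proof.** The lower bound in (a) follows from Propositions 1(a) and 2(a). The upper bound is (18) with $s=4d$.

For (b), by these same results it suffices to show that $\liminf s^2I(s,d)/d\ge8$ along every sequence with $s>d\to\infty$. Pass to a subsequence on which $s/d\to\sigma\in[1,\infty]$. By (5),

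$$sI(s,d)=\frac s{s-d+1}\sum_{a=1}^d\ \prod_{i=1}^{a-1}\frac{d-i}{s-d+i+1}\ \ge\ 1.$$

This settles the case $\sigma=\infty$. Otherwise, the $a$th term, including the leading factor, tends to $\sigma/(\sigma-1)^a$, read as $\infty$ when $\sigma=1$. By Fatou's lemma, $s^2I(s,d)/d\to\infty$ if $\sigma\le2$. If $\sigma>2$, the same lemma gives

$$\liminf\frac{s^2I(s,d)}d\ \ge\ \frac{\sigma^2}{\sigma-2}\ =\ 8+\frac{(\sigma-4)^2}{\sigma-2}. \tag{21}$$

For (c), if $x$ is feasible at level $d$, the quoted bounds apply to $y=x/\kappa_d$. Conversely, let $S$ attain $\kappa_d$. Assign cost 1 to arcs between $S$ and its complement, in either direction, and cost 0 to all other arcs. The optimal tour costs 2, while RLT($d$) has value $2\kappa_d$. Adding a vanishing constant makes all costs positive. $\square$

**Remark 1.** The asymptotic formula for $\kappa_d(s)$ stated in the introduction follows from Proposition 2(a), (18), and (21).

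**Remark 2.** The instances in the last proof place all cities at two locations, and the DFJ relaxation solves them exactly. Gutekunst and Williamson (2018) used instances of this kind against a semidefinite relaxation of the symmetric problem.

## 5. EXTENSIONS TO CONDITIONAL LOGIC AND SEMIDEFINITE CONSTRAINTS

Sherali and Driscoll (2002) also strengthen their model by conditional logic, by lifted three-city inequalities, and by bounds on sums of ranks. To cover these devices together, let RLT$^*$($d$) be RLT($d$) with the following addition.

(R4) For each $|F|\le d$, require $L[x_F\,\ell(u)]\ge0$ for every affine function $\ell$ that is nonnegative on the rank vectors of all tours containing $F$.

Consider any inequality that is valid for tours, is affine in $u$, and involves $t\le d$ arc variables. Its product with at most $d-t$ bound factors is implied by RLT$^*$($d$). Indeed, we may expand it according to the values of those $t$ variables, and then eliminate each factor $1-x_{ij}$ using (1).

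**Proposition 7.** *If $1\le d\le s-2$ and $n\ge24s$, then the bounds of Proposition 4 hold for RLT$^*$($d$) with $n-10s-1$ in place of $n-2s-1$. Consequently, Propositions 5(b) and 6(b), and the estimate $\Theta(n/d)$ for both gaps, also hold for RLT$^*$($d$).*

**Proof.** Note that $h\ge11s$. Repeat the construction of Proposition 4 with $\lambda=M/(2(h-4s))$. The same argument gives $L[(z-4s)x_F]\ge0$ for every inner rank factor $z$. Now average $L$ over all orders of the outer cities. The result is feasible for RLT($d$) and satisfies the claimed bound on $L[K]$.

It remains to check (R4), for which we may assume that $L[x_F]>0$. Then $F$ lies in a tour, and partitions $N$ into paths. Put $v_j=L[u_jx_F]/L[x_F]$. We must show that $v$ is the mean rank vector of some distribution on the tours containing $F$.

Call a path *special* if it contains an arc, an inner city, or the base. The special paths have at most $2d+2s\le4s$ cities in total. Because $L$ is an affine combination of tours, $v$ satisfies every linear equation common to the tours containing $F$. By symmetry, $v$ is constant on the cities outside the special paths.

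We claim that each special path $J$ not containing the base has a city $j(J)$ with

$$4s\le v_{j(J)}\le n-4s. \tag{22}$$

An inner city of $J$, if there is one, has this property by the choice of $\lambda$. Suppose that $J$ consists of outer cities. The monomial $x_F$ factors into a reduced monomial and the indicator of an event concerning only the outer order. Hence, on $J$, the vector $v$ is a true conditional mean given this event.

Condition further on which outer cities precede the inner ones. The outer block containing $J$ has at least $h$ positions. At most $d$ of them, at its ends, are fixed by $F$, and the remaining paths in the block occur in uniformly random order. Reversing that order shows that the midpoint of $J$ has its mean at the center of the free positions. Each city of $J$ therefore has mean rank at least $h/2-d\ge4s$ away from both 0 and $n$. This proves (22).

Now build a random tour containing $F$. Independently, put each special path $J$ other than the base path in a late group with probability $\pi_J$, and in an early group otherwise. Use a fixed order within the groups. After the base path, visit the early group, then the remaining cities in uniformly random order, and then the late group.

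The mean rank of $j(J)$, minus $v_{j(J)}$, is continuous in $\pi$. By (22), it is negative when $\pi_J=0$ and positive when $\pi_J=1$. The Poincaré-Miranda theorem states that continuous functions on a cube with these signs on opposite faces have a common zero. At this zero, the mean ranks agree with $v$ on all special paths. They then agree on the remaining cities too, by symmetry and because the sum of the ranks is fixed.

The final assertions follow as in §4, since the lower bounds on cuts persist under (R4). $\square$

Semidefinite constraints, in contrast, change the order of the gap. Let RLT$^+$($d$) be RLT($d$) with the following addition, and let $\kappa_d^+$ be its smallest cut value.

(R5) Require $L[z\,g(x)^2]\ge0$ for every rank factor $z$ and every polynomial $g$ of degree at most $d/2$.

This amounts to $2(n-1)$ linear matrix inequalities in the variables of RLT($d$).

The next proof borrows two ideas. The use of Chebyshev polynomials follows work on the minimum knapsack problem, where a square-root saving in degree is known (Kurpisz et al. 2021, 2026). The interpolation nodes are those of Špalek (2008), who builds on ideas of Buhrman and Szegedy. We add one more node in order to bound a first moment.

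**Proposition 8.** *Uniformly for $1\le d\le\sqrt n$, we have $\kappa_d^+=\Theta(d^2/n)$. Under the triangle inequality, the integrality gap of RLT$^+$($d$) is $\Theta(n/d^2)$, for symmetric as well as for asymmetric costs. The same estimates hold if the squares in (R5) are replaced by all polynomials of degree at most $d$ that are nonnegative on the binary solutions of (1).*

**Proof.** The gap estimates follow from the cut estimates as in Proposition 6(c).

*Lower bound.* For $d\le5$, use Proposition 6(a). Otherwise, let $r\ge2$ be the largest even integer not exceeding $d-4$. Let $s\ge2$, let $L$ be feasible, and put $\kappa=L[K]$.

By the Markov-Lukács theorem, a polynomial $P$ of degree at most $r$ that is nonnegative on $[1,s]$ can be written as

$$P(K)=\sigma_0(K)+(K-1)(s-K)\sigma_1(K),$$

where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $r$ and $r-2$. For binary $e$,

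$$e_i(K-1)(s-K)=\sum_{j\ne i}\sum_le_ie_j(1-e_l),$$

and each summand equals its own square. Thus, $e_iP(K)$ agrees under $L$ with a sum of squares of degree at most $r+4\le d$. Hence, $L[z\,e_iP(K)]\ge0$ when $z$ is 1 or a rank factor, and similarly for $e_i'$.

Let $R(K)=T_r\big((s+1-2K)/(s-1)\big)$, where $T_r$ is the Chebyshev polynomial. Then $|R|\le1$ on $[1,s]$. Since $T_r$ is convex on $[1,\infty)$ and $T_r'(1)=r^2$, the value $Q=R(0)$ satisfies $Q\ge1+2r^2/(s-1)$.

Put $Y=(n-1)/2$. For each coefficient $y$ in (6),

$$2(Y-yR)=(Y-y)(1+R)+(Y+y)(1-R).$$

Multiplying (6) by $R(K)$ and using $P=1\pm R$, we therefore obtain $sL[R(K)]\le(n-1)\kappa$.

The polynomial $P(K)=(R(K)-Q)/K+Q+1$ is also nonnegative on $[1,s]$. From $L[KP(K)]\ge0$, we get $L[R(K)]\ge Q-(Q+1)\kappa\ge Q(1-2\kappa)$. Combining the two inequalities gives

$$\kappa\ge\frac{sQ}{n+2sQ}\ge\frac{2r^2}{n+4r^2},$$

which is at least a constant multiple of $d^2/n$.

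*Upper bound.* Since the levels are nested and $\kappa_d^+\le1$, we may assume that $d\ge2$ and $n\ge4d^2$. Use the setting of §3 with $s=d^2$. Lagrange interpolation at the nodes $\Xi=\{2,3\}\cup\{1,4,\dots,d^2\}$ gives

$$E_0=\sum_{k\in\Xi}\lambda_kE_k,\qquad\lambda_k=\prod_{l\in\Xi\setminus\{k\}}\frac l{l-k}.$$

For $1\le i\le d$,

$$|\lambda_{i^2}|=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$

Also, $|\lambda_2|$ and $|\lambda_3|$ are at most $3\prod_{j\ge2}(1-3/j^2)^{-1}<\infty$. Therefore, $\sum_kk|\lambda_k|$ is bounded by an absolute constant.

Define $L$ by (19), with $\mu_k=(s/h)|\lambda_k|$ on $\Xi$ and $\mu_k=0$ elsewhere. Then $L[K]=O(s/h)=O(d^2/n)$.

Let $g(x)$ have degree at most $d$ and be nonnegative on the binary solutions of (1). By Proposition 3(a), $E_0[g]\ge0$, so $L[zg]\ge0$ for every outer rank factor $z$. For a rank factor $z$ of an inner city $j$, let $z_0\ge0$ be its value at $u_j=h+s$. On our tours, $|z-z_0|\le s$ and $z\ge h$. Hence,

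$$E_0[zg]=z_0E_0[g]+\sum_k\lambda_kE_k[(z-z_0)g]\ \ge\ -s\sum_k|\lambda_k|E_k[g]\ \ge\ -\sum_k\mu_kE_k[zg].$$

Thus, $L[zg]\ge0$. This verifies (R3), (R5), and the stated strengthening of (R5). $\square$

## 6. CONCLUSIONS

We have determined the rate at which RLT recovers the DFJ constraints from the nonlinear MTZ model. For sets of $s$ nonbase cities with $\log n=o(s)$ and $s=o(n)$, the required level is asymptotically $s/2$. For $d\to\infty$ and $d=o(n)$, sets of about $4d$ cities can still have cut value $(8+o(1))d/n$ at level $d$, even with all the conditional logic of (R4). A bounded gap under the triangle inequality requires a level of order $n$, or of order $\sqrt n$ with semidefinite constraints, whereas the multicommodity flow model attains one with $O(n^3)$ variables. These are worst-case statements, and they are compatible with the gains observed for low levels on test problems.

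Three questions remain open. All relaxations considered here are linear in the ranks, and we have not analyzed products such as $u_iu_jx_F$. When $s$ is proportional to $n$, our bounds do not determine the limit of $d(n,s)/s$. Finally, for $d\to\infty$ and $d=o(n)$, Proposition 6 places $d\,\Gamma_d^{\rm sym}/n$ asymptotically between $1/8$ and $3/16$, and its exact limiting behavior is unknown to us.
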